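# A SHORT PROOF OF BEN-ISRAEL'S CONVERGENCE THEOREM FOR NONLINEAR LEAST SQUARES PROBLEMS OVER CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A theorem of Ben-Israel gives conditions, on a sphere about the starting point, under which Newton's method with generalized inverses converges to a stationary point of the squared distance from $f(x)$ to a closed convex set. It is proved here under the original assumptions, with its uniqueness statement and error bound, from one inequality and a nest of spheres. The companion theorem on methods of Pereyra's type, also under its original assumptions, is reduced to Banach's fixed point theorem.

**Introduction.** In [3] Ben-Israel extended his Newton method [2], and the methods of Pereyra [14], to the problem of making $f(x)$ close to a closed convex set $K$. His main result, Theorem 1 below, assumes that $f$ is continuously differentiable, that two Lipschitz-type estimates hold with small constants along the row spaces of the Jacobian, and that the first step is short. No rank condition is stated, and the solution need not be isolated.

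The proof given here rests on two observations. First, the assumptions reproduce themselves: if they hold on a sphere, then after one step they hold on a sphere inside it, smaller by a fixed factor. This gives the location of the iterates, their convergence and the error bound at once. Second, the gradient of the squared distance is the Newton correction multiplied by a continuous matrix. The limit is therefore stationary, and no limit of generalized inverses has to be taken. The gain is one of economy, and no new convergence principle is claimed.

Section 0 collects what is needed about generalized inverses and proximity maps. Section 1 states the problem and the methods, and compares the argument with earlier ones. The theorems are proved in Section 2, and two special cases follow in Section 3.

## §0. Preliminaries and Notations

**0.1** In $R^n$ we write $(x,y)$ for the inner product, $\|x\|$ for the Euclidean norm, $d(x,K)$ for the distance from $x$ to a set $K$, and $S(x,r)$ for the *closed sphere* $\{y:\|y-x\|\le r\}$.

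**0.2** A real matrix $A$ has *transpose* $A^T$, *spectral norm* $\|A\|$, *range* $R(A)$ and *generalized inverse* $A^+$. The last is defined by Penrose's equations [13]: $AA^+A=A$, $A^+AA^+=A^+$, and $AA^+$, $A^+A$ are symmetric. Substituting for $A^+A$ or $AA^+$ its transpose in these equations gives

$$R(A^+)=R(A^T),\qquad A^+Ah=h\quad\text{for } h\in R(A^T), \tag{1}$$

$$A^T=A^TA\,A^+,\qquad A^+=A^+(A^+)^T\,A^T. \tag{2}$$

**0.3** Throughout, $K$ is a nonempty closed convex set in $R^m$, $P(y)$ is the point of $K$ nearest to $y$, and $Q(y)=y-P(y)$. The map $Q$ is called $P_{K^\perp}$ in [3]. For $w\in K$ the function $t\mapsto\|Q(y)-t(w-P(y))\|^2$ on $[0,1]$ is least at $t=0$, so

$$(Q(y),\,w-P(y))\le 0. \tag{3}$$

LEMMA. *$Q$ is continuous, and $d^2(y,K)=\|Q(y)\|^2$ is differentiable with gradient $2Q(y)$.*

**Proof.** Put $a=Q(y)$ and $b=Q(y+h)$. Both claims follow from

$$\|b-a\|^2\ \le\ \|b\|^2-\|a\|^2-2(a,h)\ \le\ \|h\|^2. \tag{4}$$

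The right inequality is the square of $\|b\|\le\|y+h-P(y)\|=\|a+h\|$. The middle term exceeds the left one by $2(a,b-a-h)=-2(a,P(y+h)-P(y))$, which is nonnegative by (3). *Q.E.D.*

The gradient formula is classical, see Moreau [10]. Inequality (4) is an instance of the usual bounds for convex functions with Lipschitz gradient [11, Theorem 2.1.5].

## §1. Problem and Methods

**1.1** *Problem.* Given $f:R^n\to R^m$, *find $x$ such that*

$$\nabla d^2(f(x),K)=0. \tag{5}$$

At points where $f$ is differentiable, put

$$F(x)=Q(f(x)),\qquad \Psi(x)=f'(x)^TF(x),\qquad G(x)=f'(x)^+F(x).$$

The lemma and the chain rule give

$$\nabla d^2(f(x),K)=2\Psi(x), \tag{6}$$

and (2) gives

$$\Psi(x)=f'(x)^Tf'(x)\,G(x),\qquad G(x)=f'(x)^+(f'(x)^+)^T\,\Psi(x). \tag{7}$$

Thus *the solutions of* (5), *the zeros of $\Psi$ and the zeros of $G$ are the same points.*

**1.2** *Methods.* The iterations of [3] are

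$$x_{\nu+1}=x_\nu-G(x_\nu),\qquad \nu=0,1,\dots \tag{8}$$

and, for a given sequence of nonsingular $n\times n$ matrices $T_\nu$,

$$x_{\nu+1}=x_\nu-T_\nu^{-1}\Psi(x_\nu),\qquad \nu=0,1,\dots \tag{9}$$

**1.3** *Relations with known proofs.*

(i) The splitting that leads to (15) below is Ben-Israel's. It is carried out twice in [3], in (35) for convergence and in (47) for uniqueness, and once here. The geometric series which [3] sums to locate the iterates, and again to bound the error, is replaced by an inclusion of spheres.

(ii) To identify the limit, [3] tacitly uses $f'(x_\nu)^+\to f'(x^*)^+$. This is true under the assumptions but needs an argument, since $A\mapsto A^+$ is discontinuous. It then passes to (5) through a supporting hyperplane, and that step needs repair. For example, with $f\equiv0$ and $K=(-\infty,-1]$, relation [3, (44)] reads $1=t\cdot0$. Formulas (6) and (7) replace both steps.

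(iii) A textbook route would combine Ben-Israel's estimate with the iterated contraction principle [12, §12.3]. One would still have to keep the iterates in the sphere, prove $G$ continuous at the limit, and establish (6). The proof below uses neither that principle nor the continuity of $G$.

(iv) Hypotheses that reproduce themselves are familiar from Kantorovich's treatment of Newton's method, and nested spheres are a known way to prove contraction theorems, e.g. [7, §8]. For a recent convergence lemma based on a contracting residual see [15, Lemma 3.1].

(v) Theorem 2 is proved in [3] by a simultaneous induction on three inequalities, after Pereyra [14], whose argument goes back to Bartle [1]. We use instead the classical remark that contractions with a common fixed point and a common constant may be applied in any order.

(vi) The later results of Boggs [4], Levin and Ben-Israel [8] and Zeng [16] concern $K=\{0\}$, under other assumptions. Those of Burke and Ferris [5] and Li and Ng [9] allow convex sets, but concern a different iteration. We know of no proof of Theorem 1 for general $K$ other than that of [3].

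## §2. Convergence Theorems

**2.1** *Method* (8).

THEOREM 1 (Ben-Israel). *Assumptions: $f$ is continuously differentiable in an open set containing $S=S(x_0,r)$, and $r,M,N,k$ are positive constants, $k<1$, with the following properties.*

*Whenever $u,v\in S$ and $u-v\in R(f'(v)^T)$,*

$$\|f'(v)(u-v)-F(u)+F(v)\|\le M\|u-v\|, \tag{10}$$

$$\|(f'(v)^+-f'(u)^+)F(u)\|\le N\|u-v\|. \tag{11}$$

*Moreover,*

$$M\|f'(x)^+\|+N\le k\qquad\text{for all } x\in S, \tag{12}$$

$$\|G(x_0)\|\le(1-k)r. \tag{13}$$

*Conclusions: The iterates* (8) *stay in $S$ and converge to a solution $x^*\in S$ of* (5), *with*

$$\|x_\nu-x^*\|\le k^\nu r. \tag{14}$$

*No other solution of* (5) *lies in $S\cap\{x^*+R(f'(x^*)^T)\}$.*

In [3], (12) is written as an equality and (13) as a strict inequality, so the original statement is included.

**Proof.** Let $u,v\in S$ with $u-v\in R(f'(v)^T)$. By (1),

$$u-v-G(u)+G(v)=f'(v)^+\big[f'(v)(u-v)-F(u)+F(v)\big]+\big(f'(v)^+-f'(u)^+\big)F(u),$$

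so (10), (11) and (12) give

$$\|u-v-G(u)+G(v)\|\le k\|u-v\|. \tag{15}$$

*Convergence.* Call a sphere $S(v,\rho)$ *good* if it lies in $S$ and $\|G(v)\|\le(1-k)\rho$. Given a good sphere, put $u=v-G(v)$. Then $\|u-v\|+k\rho\le\rho$, so

$$S(u,k\rho)\subset S(v,\rho).$$

In particular $u\in S$, and $u-v\in R(f'(v)^T)$ by (1). Hence (15) applies, and it reads $\|G(u)\|\le k\|G(v)\|$. So $S(u,k\rho)$ is good too.

Since $S$ is good by (13), the spheres $S(x_\nu,k^\nu r)$ are good and nested. Being compact, they have a common point $x^*$, and this is (14).

*Stationarity.* Since the spheres are good, $G(x_\nu)\to0$. Both $f'$ and $\Psi$ are continuous, the latter by the lemma. So (7) gives

$$\Psi(x^*)=\lim_{\nu\to\infty} f'(x_\nu)^Tf'(x_\nu)\,G(x_\nu)=0,$$

and $x^*$ solves (5).

*Uniqueness.* If $u\in S\cap\{x^*+R(f'(x^*)^T)\}$ solves (5), then $G(u)=G(x^*)=0$. Now (15) with $v=x^*$ reads $\|u-x^*\|\le k\|u-x^*\|$, whence $u=x^*$. *Q.E.D.*

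**2.2** *Method* (9). We use Banach's theorem, e.g. [6]: a map of a nonempty complete metric space into itself with Lipschitz constant $k<1$ has exactly one fixed point.

THEOREM 2 (Ben-Israel). *Assumptions: $f$ is differentiable in an open set containing $S=S(x_0,r)$, $H$ is an $n\times n$ matrix, and $\lambda,\varepsilon,\beta,\eta$ are positive constants such that*

$$\|T_\nu^{-1}\|\le\lambda,\qquad\|T_\nu-H\|\le\varepsilon,\qquad\nu=0,1,\dots, \tag{16}$$

$$\|\Psi(u)-\Psi(v)-H(u-v)\|\le\beta\|u-v\|\qquad\text{for all }u,v\in S, \tag{17}$$

$$\|\Psi(x_0)\|\le\eta,\qquad k=\lambda(\beta+\varepsilon)<1,\qquad r=\frac{\lambda\eta}{1-k}. \tag{18}$$

*Conclusions: Equation* (5) *has exactly one solution $x^*$ in $S$. The iterates* (9) *stay in $S$ and satisfy*

$$\|x_{\nu+1}-x^*\|\le k\|x_\nu-x^*\|. \tag{19}$$

*In particular they converge to $x^*$, and* (14) *holds.*

The theorem of [3] is the case where $f$ is twice differentiable and $H$ is the derivative of $f'(x)^Tf(x)$ at $x_0$.

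**Proof.** Put $\Phi_\nu(x)=x-T_\nu^{-1}\Psi(x)$. For $u,v\in S$,

$$\Phi_\nu(u)-\Phi_\nu(v)=T_\nu^{-1}\big\{(T_\nu-H)(u-v)-[\Psi(u)-\Psi(v)-H(u-v)]\big\},$$

so $\Phi_\nu$ has Lipschitz constant $k$ on $S$, by (16) and (17). It maps $S$ into itself, since

$$\|\Phi_\nu(u)-x_0\|\le\|\Phi_\nu(u)-\Phi_\nu(x_0)\|+\|T_\nu^{-1}\Psi(x_0)\|\le kr+\lambda\eta=r.$$

It therefore has exactly one fixed point in $S$. For every $\nu$, the fixed points of $\Phi_\nu$ are the zeros of $\Psi$. Hence (5) has exactly one solution $x^*$ in $S$, and all the $\Phi_\nu$ fix it. Now (19) is the Lipschitz inequality for the pair $x_\nu,x^*$. *Q.E.D.*

**2.3** *Error bounds.* Estimate (14) is the bound [3, (66)], which thus needs no separate proof. Under the assumptions of either theorem we also have the familiar a posteriori bound

$$\|x_\nu-x^*\|\le\frac{\|x_{\nu+1}-x_\nu\|}{1-k}. \tag{20}$$

For method (8), the sphere about $x_\nu$ with this radius lies in $S(x_\nu,k^\nu r)$ and is good, so it contains all later iterates and their limit. For method (9), use (19) and the triangle inequality.

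## §3. Applications

**3.1** *A multiple root.* Conditions (10)–(12) enter the proof of Theorem 1 only through (15). They may therefore be replaced by (15), assumed for the same pairs $u,v$, and then $f'(x)^+$ need not be bounded.

For example, let $n=m=1$, $f(x)=x^2$, $K=\{0\}$ and $r\ge|x_0|>0$. Then $G(x)=x/2$, and (13), (15) hold with $k=1/2$. Condition (12) fails for every $M>0$, and $f'(x)^+$ is discontinuous at the limit $x^*=0$.

**3.2** *Nonlinear inequalities.* The system $f(x)\le0$ corresponds to the nonpositive orthant $K$, for which $Q(y)_i=\max(y_i,0)$. Under the assumptions of either theorem, the limit is a stationary point of

$$\sum_{i=1}^m\max(f_i(x),0)^2 .$$

This function is differentiable wherever $f$ is, by the lemma. Unlike the partial sum of squares in [3, §3.5], it does not depend on the limit.
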